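# Sharp Convex Rates for Adam with a Fixed Learning Rate and Horizon-Dependent Decay Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamE keeps the learning rate of Adam constant, drops bias correction, and makes the two exponential decay rates functions of time. We determine how well the best method of this form can solve stochastic convex problems. The learning rate and the stabilizer $\varepsilon>0$ are fixed, both moment estimates start at zero, and the decay rates are arbitrary deterministic sequences chosen for a known horizon $T$. For convex objectives with bounded stochastic subgradients, the optimal last-iterate error, in the worst case over all dimensions, is $\Theta(T^{-1/3})$ for large $T$. Decay rates alone therefore remove the noise floor, but cannot match the $T^{-1/2}$ rate of a tuned learning-rate schedule. For one-bit gradients in dimension at least a constant times $T^{3/2}$, we also find the sharp dependence on $\varepsilon$, which measures the value of scheduling the second moment. For strongly convex quadratics with unknown curvature and bounded noise variance, the optimal dimension-free rate is $\Theta(T^{-1/2})$.

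## 1 Introduction

Adam (Kingma & Ba, 2014) is controlled by a learning rate and two decay rates. The paper *Adaptive Exponential Decay Rates for Adam* proposes AdamE, which schedules the decay rates. Its algorithm has a constant learning rate, while its convergence statements assume a vanishing one. The guarantees of Reddi et al. (2018), Zou et al. (2019) and Zhang et al. (2026) also use vanishing learning rates. This leaves open how much the decay rates can achieve on their own.

Earlier work suggests that they achieve little. Dereich et al. (2024) prove that Adam with constant decay rates and bounded batches fails to converge on noisy quadratics unless the learning rate vanishes. Wang et al. (2023) show that, at small learning rates, a wide range of momentum schedules behave like plain SGD. The optimal last-iterate rate of Li et al. (2022) combines increasing momentum with shrinking updates. Graldi et al. (2026) study a cooling effect of the additional slow memory in AdEMAMix. The closest lower bound covering all schedules is that of Ma & Zhang (2026), for the noiseless heavy-ball method on smooth convex functions.

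We answer the question for the last iterate of uncorrected Adam with a fixed learning rate, a fixed $\varepsilon>0$ and a known large horizon. Our contributions are:

- **Convergence through decay rates alone**: One schedule, depending only on $T$, has error $O(T^{-1/3})$ on convex problems with bounded stochastic subgradients, whatever the learning rate.

- **A matching lower bound for all schedules**: No pair of decay-rate sequences has a better dimension-free rate. For one-bit gradients in high dimension, we also determine the order of the gain from the second moment.

- **Necessity of the ingredients**: A positive error floor remains on this convex class if the first decay rate is constant, if the schedule ignores the horizon, or if bias correction is used.

- **The quadratic case**: On noisy strongly convex quadratics with unknown curvature, the optimal dimension-free rate is $T^{-1/2}$.

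## 2 Motivation

Fix $\lambda,\varepsilon>0$. A *schedule* is a deterministic sequence $(\alpha_t,\beta_t)\in[0,1]^2$, $1\le t\le T$. Starting from $m_0=v_0=0$, it defines the coordinatewise iteration

$$m_t=\alpha_tm_{t-1}+(1-\alpha_t)g_t,\qquad v_t=\beta_tv_{t-1}+(1-\beta_t)g_t^2,\qquad \theta_{t+1}=\theta_t-\frac{\lambda m_t}{\sqrt{v_t}+\varepsilon}.\tag{1}$$

AdamE is the case $\alpha_t=t/(1+t^2)$, $\beta_t=1-\alpha_t$. We write $a_t=1-\alpha_t$ and $N_t=T+1-t$.

A *convex problem* consists of a convex $f:\mathbb R^d\to\mathbb R$, a starting point within distance $R$ of a minimizer $\theta^*$, and a stochastic oracle. The oracle satisfies $\|g_t\|_2\le G$ and $\mathbb E[g_t\mid\text{past}]\in\partial f(\theta_t)$. The *error* is $\mathbb Ef(\theta_{T+1})-f(\theta^*)$. An oracle is *one-bit* if every coordinate of $g_t$ is $\pm G/\sqrt d$. Two dimensionless parameters appear:

$$\eta=\frac{\lambda G}{\varepsilon R},\qquad K=1+\frac{G}{\varepsilon\sqrt d}.$$

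Let $\mathcal E_T$ be the infimum over schedules of the worst error over all convex problems in all dimensions. Let $\mathcal E^{\pm}_{T,d}$ be the corresponding quantity for one-bit oracles in dimension $d$. The schedule may depend on every parameter of the class.

With a tuned learning-rate schedule, the optimal error has order $GR/\sqrt T$ (Nemirovski & Yudin, 1983; Jain et al., 2019). We ask whether $\mathcal E_T$ tends to zero, and how fast.

## 3 Algorithm

### 3.1 Details of the schedule

Algorithm 1 computes the decay rates before any gradient is seen. We use $k=1$ for general oracles and $k=K$ for one-bit oracles.

---

**Algorithm 1** Decay rates for horizon $T$

**Input:** $T$, $\gamma>0$ (default $1$), $k\in\{1,K\}$ (default $1$).

1. Set $W=\min\{(kT/4)^{1/3},\ \sqrt T/2,\ \sqrt{\gamma T}/2\}$, $W_0=1$ and $A_0=\gamma T/4$.
2. For $t=0,1,\dots$, while $W_t<W$, set
$$r_t=\min\Big\{1,\frac{T}{4WW_t^2}\Big\},\qquad q_t=\frac{\gamma r_t}{A_t},\qquad \frac1{W_{t+1}}=\frac1{W_t}-q_t,$$
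$$\omega_{t+1}=W_{t+1}-W_t,\qquad A_{t+1}=A_t+\omega_{t+1}W_{t+1}.$$
3. Let $\tau$ be the first index with $W_\tau\ge W$. For $1\le t<\tau$, set $\alpha_t=A_{t-1}/A_t$ and choose $\beta_t$ so that
$$1+(K-1)\sqrt{1-\beta_1\cdots\beta_t}=1/r_t.$$

**Output:** these $\tau-1$ steps, preceded by $T-\tau+1$ idle steps with both decay rates equal to $1$.

---

For $k=1$ we will see that $r_t=1$, so $\beta_t=1$. The default schedule therefore depends only on $T$.

### 3.2 Why the schedule can remove the noise floor

This paragraph is only an interpretation. Under the default schedule, $a_t$ grows from order $T^{-2}$ to order $T^{-1}$, and $\sum_ta_t=O(T^{-1/3})$. The first moment forgets almost nothing and absorbs little noise. The iterate moves like a frictionless particle in the potential $a_tf$, and its oscillations shrink as this potential stiffens.

The lower bound shows that every accurate schedule must be almost frictionless. It then almost conserves angular momentum, which limits how fast the oscillations can shrink.

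## 4 Convergence Analysis for Convex Case

In this section, $c$ and $C$ denote positive absolute constants.

### 4.1 Upper bound

**Theorem 4.1**: Use Algorithm 1 with $k=1$ on any convex problem, or with $k=K$ on a problem with a one-bit oracle. Suppose $W\ge2$, and put $\kappa=\lambda/(\varepsilon\gamma)$. The schedule is well defined, and its error is at most

$$\frac1W\Big(GR+\frac{R^2}{2\kappa}+\kappa G^2\Big).$$

For the default inputs and $T\ge32$, we have $W=(T/4)^{1/3}\ge2$.

The last part of the proof is the iterate-averaging argument of Nesterov & Shikhman (2015), Cutkosky (2019) and Sebbouh et al. (2021). The new ingredient is a set of averaging weights that (1) can realize with $\lambda$ fixed.

*Proof of Theorem 4.1.* While $W_t<W$, we have $q_t\le1/(WW_t^2)$ and hence $q_tW_t\le1/2$. Thus $W_t<W_{t+1}\le2W_t$ and

$$\omega_{t+1}=q_tW_tW_{t+1}\le 2/W\le1.$$

It follows that $\sum_t\omega_t\le W$ and $\sum_t\omega_t^2\le2$.

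In the same range, $A_t\le A_0+W^2\le2A_0$. Each step therefore has either $q_t\ge2/T$ or $\omega_{t+1}\ge q_tW_t^2\ge1/(2W)$. Since $\sum_tq_t\le1$, we get $\tau\le T/2+2W^2\le T$.

The sequence $r_t$ is nonincreasing and lies in $[1/k,1]$, because $W^3\le kT/4$. So the required $\beta_t\in[0,1]$ exist. If $k=1$, then $r_t=1$ and $v_t=0$. For a one-bit oracle, $v_t=(1-\beta_1\cdots\beta_t)G^2/d$. In both cases $\sqrt{v_t}+\varepsilon=\varepsilon/r_t$.

Idle steps change nothing, so we omit them from the numbering. The output is then $\theta_\tau$, and

$$A_tm_t=A_{t-1}m_{t-1}+\omega_tW_tg_t,\qquad \theta_{t+1}=\theta_t-\kappa q_tA_tm_t.$$

Put $\theta_0=\theta_1$ and $z_t=\theta_t-\kappa A_{t-1}m_{t-1}/W_t$. Substitution gives

$$z_{t+1}=z_t-\kappa\omega_tg_t,\qquad \omega_t(z_t-\theta_t)=W_{t-1}(\theta_t-\theta_{t-1}).$$

For $t=\tau$, the first identity defines $z_{\tau+1}$, using an oracle call made only for the analysis.

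Let $f_t=f(\theta_t)-f(\theta^*)$ and $\bar g_t=\mathbb E[g_t\mid\text{past}]$. By convexity,

$$\omega_t\langle\bar g_t,z_t-\theta^*\rangle\ge\omega_tf_t+W_{t-1}(f_t-f_{t-1})=W_tf_t-W_{t-1}f_{t-1}.$$

Expanding $\mathbb E\|z_{t+1}-\theta^*\|^2$ and summing over $t\le\tau$ yields

$$W_\tau\,\mathbb Ef_\tau\le f_1+\frac{R^2}{2\kappa}+\frac{\kappa G^2}2\sum_t\omega_t^2 .$$

Finally, $f_1\le GR$ and $W_\tau\ge W$. ∎

### 4.2 Lower bound

**Reduction to four variables.** Let $d$ be a multiple of $32$, and split the coordinates into four equal blocks. Define $X\in\mathbb R^4$ by letting its $i$th entry be $4/(R\sqrt d)$ times the sum of block $i$ of $\theta$.

Let $F:\mathbb R^4\to\mathbb R$ be convex, with subgradients in $[-1,1]^4$ and a minimizer within distance $2$ of the starting point. Set $f(\theta)=\frac{GR}4F(X)$.

Given $\bar g\in\partial F(X)$, the oracle returns $G/\sqrt d$ times a vector of random signs, where each sign in block $i$ has mean $\bar g_i$. This is a convex problem with a one-bit oracle. Let $\hat g\in\mathbb R^4$ contain the four block averages of the signs. We use two ways to draw them.

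- *Noisy oracle.* All signs in a block are equal, so $\hat g\in\{\pm1\}^4$.
- *Quiet oracle.* In each block, the required mean number of plus signs is rounded, without bias, to a neighboring integer. The plus signs are then placed uniformly at random. This gives $|\hat g_i-\bar g_i|\le\rho:=8/d$, and $\hat g_i=\bar g_i$ whenever $\bar g_i$ is a multiple of $1/4$.

For both oracles, $v_t=(1-\beta_1\cdots\beta_t)G^2/d$. Hence

$$\hat m_t=\alpha_t\hat m_{t-1}+a_t\hat g_t,\qquad X_{t+1}=X_t-\eta_t\hat m_t,\qquad \eta_t\in[\eta/K,\eta],\tag{2}$$

where $\eta_t$ is deterministic and does not depend on $F$. Unrolling (2) gives

$$X_{T+1}=X_1-\sum_{t=1}^Tw_t\hat g_t,\qquad w_t=a_t\sum_{k=t}^T\eta_k\prod_{i=t+1}^k\alpha_i .$$

Earlier iterates have the same form, with coefficients in $[0,w_t]$. Define

$$Q_j=\sum_{t=j}^Tw_t^2,\qquad S_j=\sum_{t=j}^Tw_t=\sum_{k=j}^T\eta_k\Big(1-\prod_{i=j}^k\alpha_i\Big).\tag{3}$$

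**Lemma 4.1**: Suppose $\delta>0$ and $\mathbb EF(X_{T+1})-\min F\le\delta$ for all problems of this form. Then $Q_j\le8\delta S_j$ and $S_j\le8\delta N_j$ for every $j$. If $\delta\le1/2$, then also $S_1\ge1/(4\delta)$ and $\delta^2\ge1/(32T)$.

*Proof of Lemma 4.1.* Assume $S_j>0$, since otherwise the first two claims are trivial. Take $F=s|x|$, where $x$ is the first variable, $x_1=0$ and $0<s\le1$.

Let $\xi_t$ be independent uniform signs. The noisy oracle returns $\xi_t$ with probability $1-s$ and $\operatorname{sign}(x_t)$ otherwise, with $\operatorname{sign}(0)=1$. Its output differs from $\xi_t$ by $s$ in expected absolute value. The sum $\sum_{t\ge j}w_t\xi_t$ is symmetric and independent of the steps before $j$. Khintchine's inequality (Szarek, 1976) therefore gives

$$\mathbb E|x_{T+1}|\ge\mathbb E\Big|\sum_{t\ge j}w_t\xi_t\Big|-sS_j\ge\sqrt{Q_j/2}-sS_j.$$

Choosing $s=\sqrt{Q_j/2}/(2S_j)$ yields $\delta\ge Q_j/(8S_j)$. The second claim follows from $S_j^2\le N_jQ_j$.

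For $F=2\delta|x-1|$ and $x_1=0$, we have $\mathbb Ex_{T+1}\le2\delta S_1$. Hence $\delta\ge2\delta(1-2\delta S_1)$, which gives $S_1\ge1/(4\delta)$. Combining this with $S_1\le8\delta T$ proves the last claim. ∎

The next lemma says that a particle with angular momentum cannot often be near the origin unless it receives a large total impulse. It is a discrete version of the multiplier argument of Morawetz (1968). For vectors in $\mathbb R^2$, write $x\wedge p$ for their determinant.

**Lemma 4.2**: Let $x_{t+1}=x_t-\ell_tp_t$ in $\mathbb R^2$, with $\ell_t\ge\ell>0$, $p_0=0$ and $\sum_{t\le n}\|p_t-p_{t-1}\|\le M$. For $b,J>0$, the number of $t\le n$ with $\|x_t\|\le b$ and $|x_t\wedge p_t|\ge J$ is at most

$$4M\max\Big\{\frac{b^3}{\ell J^2},\ \frac bJ\Big\}.$$

*Proof of Lemma 4.2.* The map $\pi(x)=x/\max\{\|x\|,2b\}$ is the gradient of a convex function, and $\|\pi\|\le1$. Thus $\Lambda_t=\langle\pi(x_t)-\pi(x_{t+1}),p_t\rangle$ is nonnegative. Summation by parts gives

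$$\sum_{t\le n}\Lambda_t=\sum_{t\le n}\langle\pi(x_t),p_t-p_{t-1}\rangle-\langle\pi(x_{n+1}),p_n\rangle\le2M.$$

At a counted time, $\|p_t\|\ge J/b$. The function

$$r\mapsto\big\langle\pi(x_t)-\pi(x_t-rp_t/\|p_t\|),\,p_t\big\rangle$$

is nondecreasing and equals $r\|p_t\|/(2b)$ on $[0,b]$. Evaluating it at $r=\ell_t\|p_t\|$ shows that $\Lambda_t\ge\frac12\min\{\ell J^2/b^3,\ J/b\}$. ∎

**Theorem 4.2**: Let $T\ge2$, and let $d\ge CT^{3/2}$ be a multiple of $32$. For every schedule, the worst error over convex problems with one-bit oracles in dimension $d$ is at least

$$c\,GR\,\max\Big\{T^{-1/2},\ \min\Big\{(KT)^{-1/3},\ \frac{\eta}{K\log T}\Big\}\Big\}.$$

*Proof of Theorem 4.2.* Lemma 4.1 gives the term $T^{-1/2}$. For the other term, set

$$\delta=c_0\min\{(KT)^{-1/3},\ \eta/(K\log T)\},$$

where $c_0$ is a small absolute constant. We assume the hypothesis of Lemma 4.1 and derive a contradiction. Write $S=S_1$, so that $1\le1/(4\delta)\le S\le8\delta T$.

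*Step 1: the schedule has little friction.* Fix $j$ and let $j'=j+\lfloor N_j/2\rfloor$. Keeping only the terms $k\ge j'$ in (3), and using $S_j\le8\delta N_j$, gives

$$1-\prod_{i=j}^{j'}\alpha_i\le\frac{16\delta K}{\eta}.\tag{4}$$

At most $1+\log_2T$ consecutive intervals $[j,j']$ cover $[1,T]$. For small $c_0$, it follows that $B_t:=\alpha_1\cdots\alpha_t\ge1/2$ for every $t$.

Put $\mu_t=a_t/B_t$, $\ell_t=\eta_tB_t$ and $\ell=\eta/(2K)$. Then (2) becomes

$$X_{t+1}=X_t-\ell_t\sum_{j\le t}\mu_j\hat g_j,\qquad \ell\le\ell_t\le2K\ell,\qquad w_t=\mu_t\sum_{k=t}^T\ell_k.\tag{5}$$

Call $t$ *early* if $N_t>S/(80\delta)$, and *late* otherwise. Lemma 4.1 and (5) give

$$\sum_{t\text{ late}}w_t\le\frac S{10},\qquad\sum_{t\text{ early}}\mu_t\le\frac{80\delta}{\ell}.\tag{6}$$

*Step 2: the hard problem.* Write $X=(x,u,y)$ with $x=(x^{(1)},x^{(2)})\in\mathbb R^2$. Set $s=\sqrt{4\delta/S}$, so that $(2T)^{-1/2}\le s\le4\delta$. Let $F=\max\{F_1,F_2,F_3\}$, where

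$$F_1=\tfrac14(3-x^{(2)})-u-sy,\qquad F_2=\tfrac14\big(\|x\|+(1-u)_+\big)-sy,\qquad F_3=sy.$$

The piece $F_1$ will launch $x$ into orbit around the origin. The orbit will keep $F_2$ active, which pushes $y$ in the direction that makes $F_3$ large.

Start at $x=(1,0)$, $u=y=0$. We have $F\ge(F_2+F_3)/2\ge0$. Also $F=0$ at $(x,u,y)=(0,1,0)$, which is at distance $\sqrt2$ from the start.

Use the quiet oracle, selecting the first piece that attains the maximum. At the kinks of $\|x\|$ and $(1-u)_+$, use the zero subgradient of that term. All estimates below hold for every outcome of the rounding. The dimension assumption ensures $\rho\le\min\{s/10,1/12\}$.

We have $|y_t|\le1.1sS$. If $F_3$ is selected at time $t$, then $F_2\le F_3$, so

$$\|x_t\|+(1-u_t)_+\le8sy_t\le b:=36\delta<1/3.\tag{7}$$

*Step 3: the launch occurs only once.* The $u$-component of $\hat g_t$ is exactly $-1$, $-1/4$ or $0$, so $u_t$ is nondecreasing. Let $\Gamma=4(F_1-F_2)$. Then $\Gamma\le2-3u$ everywhere, and

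$$\Gamma=2-x^{(2)}-\|x\|-3u\qquad\text{for }u\le1.$$

Suppose $F_1$ is selected at time $t+1$. Then $u_{t+1}\le2/3$, so by (7) the piece $F_3$ has not yet been selected. Every earlier $\hat g_j$ therefore has $u$-component at most $-1/4$, and its $x$-component has norm at most $1/4+\sqrt2\rho\le3/8$. By (5),

$$\|x_{t+1}-x_t\|\le\tfrac32(u_{t+1}-u_t).$$

Hence $\Gamma(X_t)\ge\Gamma(X_{t+1})\ge0$, and $F_1$ was also selected at time $t$.

Since $\Gamma(X_1)=1$, the piece $F_1$ is selected exactly on a nonempty interval $[1,t_0]$. If $t_0=T$, then $F_3$ is never selected and we go directly to Step 6.

Otherwise, $x_t=(1,u_t/4)$ for $t\le t_0+1$. Along this line, $\Gamma\ge1/8$ when $0\le u\le1/4$. Therefore

$$\frac14\le u_{t_0+1}\le\eta\,t_0M_0,\qquad\text{where } M_0=\sum_{t\le t_0}\mu_t.\tag{8}$$

*Step 4: angular momentum persists.* Let $p_t$ be the $x$-component of $\sum_{j\le t}\mu_j\hat g_j$, and put $J_t=x_t\wedge p_t=x_{t+1}\wedge p_t$. By (8),

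$$|J_{t_0}|=M_0/4\ge2J,\qquad\text{where }J=\frac1{64KT\ell}.$$

After time $t_0$, the $x$-component of the selected subgradient is a multiple of $x_t$. Only rounding can then change $J_t$:

$$|J_t-J_{t-1}|\le\sqrt2\,\rho\,\mu_t\|x_t\|.$$

We have $\|x_t\|\le1+S\le16\delta T$. By (6), the total change over early times, divided by $J$, is

$$O(\rho\,\delta^2KT^2)=O(\rho\,T/\delta)=O(\rho\,T^{3/2}).$$

Here we used $\delta^3KT\le1$ and $\delta^2\ge1/(32T)$. The dimension assumption makes this ratio at most $1$. So $|J_t|\ge J$ at every early time $t\ge t_0$.

*Step 5: the piece $F_3$ is rarely selected.* Let $I$ be the set of early times at which $F_3$ is selected. We have $\ell J\le b^2$, because $\delta^2\ge1/(32T)$. Lemma 4.2, with (6) and (7), gives

$$|I|\le\frac{320\,\delta\,b^3}{(\ell J)^2}=O(\delta^4K^2T^2).$$

Lemma 4.1 gives $Q_1\le8\delta S\le32\delta^2S^2$. By Cauchy–Schwarz,

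$$\sum_{t\in I}w_t\le\sqrt{|I|\,Q_1}=O(\delta^3KT)\,S\le S/10$$

for small $c_0$. Including the late times, $F_3$ is selected with total weight at most $S/5$.

*Step 6: the error is large.* The $y$-component of the subgradient is $s$ on $F_3$ and $-s$ on the other two pieces. Thus

$$y_{T+1}\ge s\Big(S-\frac{2S}5\Big)-\rho S\ge\frac{sS}2.$$

Consequently $F(X_{T+1})\ge sy_{T+1}\ge2\delta$, a contradiction. ∎

### 4.3 Optimal rates and error floors

**Theorem 4.3**: Let $T\ge32$.

(a) If $\eta\ge T^{-1/3}\log T$, then

$$c\,GR\,T^{-1/3}\le\mathcal E_T\le4\,GR\,T^{-1/3}.$$

(b) If $\eta/K\ge T^{-1/3}\log T$, and $d\ge CT^{3/2}$ is a multiple of $32$, then, up to absolute constant factors,

$$\mathcal E^{\pm}_{T,d}\asymp GR\,\big(T^{-1/2}+(KT)^{-1/3}\big).$$

For fixed $\lambda,\varepsilon,G,R$, both conditions on $\eta$ hold for all large $T$.

*Proof of Theorem 4.3.* Apply Theorem 4.1 with $\gamma=\eta$, so that $\kappa=R/G$ and the error is at most $5GR/(2W)$. Take $k=1$ in (a) and $k=K$ in (b). The hypotheses give $\sqrt{\gamma T}/2\ge(kT/4)^{1/3}$, so $W=\min\{(kT/4)^{1/3},\sqrt T/2\}\ge2$. This proves the upper bounds.

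The lower bounds follow from Theorem 4.2. For (a), choose $d$ large enough that also $K\le2$. ∎

**Theorem 4.4**:

(a) For $d$ a multiple of $32$, the worst error of any schedule on convex problems in dimension $d$ is at least

$$\frac{\lambda G^2}{32(\varepsilon+G/\sqrt d)}\cdot\frac1T\sum_{t=1}^T(1-\alpha_1\cdots\alpha_t).$$

In particular, no single infinite schedule, including that of AdamE, has worst error tending to zero. If $\alpha_1<1$ and the update uses the bias-corrected moment $m_t/(1-\alpha_1\cdots\alpha_t)$, the bound holds with the average replaced by $1$.

(b) Suppose $\alpha_t\equiv\alpha$, where $\alpha$ may depend on $T$ and all problem parameters. For any $(\beta_t)$, the worst error over all dimensions is at least $c\min\{GR,\lambda G^2/\varepsilon\}$.

*Proof of Theorem 4.4.* (a) Combine $S_1\le8\delta T$ with (3) and $\eta_t\ge\eta/K$, and multiply by $GR/4$. For an infinite schedule, the average has a positive limit unless every $\alpha_t=1$, in which case the iterate never moves. Bias correction divides $\eta_t$ by $1-\alpha_1\cdots\alpha_t$, and the proof of Lemma 4.1 is unchanged.

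(b) Suppose the hypothesis of Lemma 4.1 holds with $\delta=c_0\min\{1,\eta\}$ for every multiple $d$ of $32$. Take $d$ large, with $K\le2$, and put $a=1-\alpha$. Then $a>0$, since $S_1>0$.

Inequality (4) with $j=1$ gives $\alpha^T\ge1/2$. So (5) holds with $\mu_t\in[a,2a]$ and $\ell_t\in[\eta/4,\eta]$. Moreover,

$$\eta a\le2w_T\le16\delta,\qquad w_t\le2\eta aT,\qquad S\ge\eta aT^2/8.$$

Repeat Steps 2 and 3 above. Since $t_0\le M_0/a$, inequality (8) now gives $|J_{t_0}|\ge\frac18\sqrt{a/\eta}$. For large enough $d$, rounding leaves $|J_t|\ge\frac1{16}\sqrt{a/\eta}$ for all $t_0\le t\le T$.

Lemma 4.2 with $M=2aT$ shows that $F_3$ is selected $O(T(b^3+b\sqrt{\eta a}))=O(\delta T)$ times. Their total weight is $O(\delta)S\le S/5$, and Step 6 again gives a contradiction. ∎

## 5 Convergence Analysis for Quadratic Case

AdamE was motivated by experiments on a quadratic, so we treat this case separately. Let

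$$f(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),$$

where the unknown symmetric matrix $H$ has eigenvalues in $[1,L]$ and $L\ge2$. Assume $\|\theta_1-\theta^*\|\le R$. The oracle is conditionally unbiased, with $\mathbb E\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2$. Here $R,\sigma>0$, and no bound on $\|g_t\|$ is imposed.

In this section $\eta=\lambda/\varepsilon$, and implicit constants depend only on $\eta,L,R,\sigma$.

**Theorem 5.1**: For large $T$, the infimum over schedules of the worst error on this class, over all dimensions, is $\Theta(T^{-1/2})$.

The lower bound averages a resolvent over the curvature, an idea familiar from Aizenman & Molchanov (1993). It uses two classical facts.

- *Boole's identity* (see Loomis, 1946). For finitely many $c_r>0$ and real $h_r$, the set $\{h:|\sum_rc_r/(h_r-h)|>M\}$ has measure $2\sum_rc_r/M$.
- *The dual Hardy inequality* (Hardy et al., 1934). For $b_m\ge0$, we have $\sum_{n\ge1}(\sum_{m\ge n}b_m)^2\le4\sum_{m\ge1}m^2b_m^2$.

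*Proof of Theorem 5.1.* **Upper bound.** Put $n_t=N_t+\lceil\sqrt T\rceil$, $a_t=1/(\eta n_t^2)$ and $\beta_t=1$. This is a valid schedule for large $T$.

Fix an eigendirection with eigenvalue $h$. Let $x_t$, $m_t$ and $\xi_t$ be the components of $\theta_t-\theta^*$, the first moment and the noise in this direction. For $Y_t=(x_t/\sqrt{n_t},\ \eta\sqrt{n_t}\,m_{t-1})$, iteration (1) gives

$$Y_{t+1}=\Big[I+\frac1{n_t}\begin{pmatrix}1/2&-1\\h&-1/2\end{pmatrix}+O(n_t^{-2})\Big]Y_t+O(n_t^{-3/2})\,\xi_t,$$

where all coefficients are deterministic.

The form $\Phi(y_1,y_2)=hy_1^2-y_1y_2+y_2^2$ is uniformly positive definite. Its derivative along the vector field $(y_1/2-y_2,\ hy_1-y_2/2)$ is zero. Hence

$$\mathbb E\Phi(Y_{t+1})\le\big(1+O(n_t^{-2})\big)\,\mathbb E\Phi(Y_t)+O(n_t^{-3})\,\mathbb E\xi_t^2.$$

Sum over the eigendirections and iterate. The initial value and $\sum_tn_t^{-3}$ are both $O(1/T)$. Therefore $\mathbb E\|\theta_{T+1}-\theta^*\|^2=O(n_{T+1}/T)=O(T^{-1/2})$.

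**Lower bound.** Take $H=hI$ with $h\in[1,2]$, $\theta^*=0$ and $\theta_1=R\mathbf 1/\sqrt d$. Let the noise be $\sigma\xi_t\mathbf 1/\sqrt d$, with independent uniform signs $\xi_t$.

Then $\theta_t=x_t\mathbf 1/\sqrt d$. For fixed $T$, the numbers $x_t$ are bounded uniformly in $d$, so $v_t\to0$ as $d\to\infty$. It thus suffices to consider

$$m_t=\alpha_tm_{t-1}+a_t(hx_t+\sigma\xi_t),\qquad x_{t+1}=x_t-\eta m_t.$$

Let $P_0(h)$ be the final position of the noiseless recursion started from $(x_1,m_0)=(1,0)$. For $j\ge1$, let $P_j(h)$ be its final position when started from $(x_j,m_j)=(0,1)$. By linearity,

$$\mathbb Ex_{T+1}^2=R^2P_0(h)^2+\sigma^2\sum_{j=1}^Ta_j^2P_j(h)^2.\tag{9}$$

We show that the integral of (9) over $[1,2]$ is $\Omega(T^{-1/2})$.

*Step 1: recent noise.* The gradient at time $i$ enters each later position with a coefficient in $[-\eta a_iN_i,0]$. Put $\zeta=\min\{1/4,1/(4\eta)\}$. If $\sum_ia_iN_i<\zeta$, induction keeps the noiseless trajectory from $(1,0)$ in $[1/2,1]$, and we are done.

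Otherwise, let $j_0$ be the largest index with $\sum_{i\ge j_0}a_iN_i\ge\zeta$. By Cauchy–Schwarz,

$$\mathcal N:=\sum_{i\ge j_0}a_i^2N_i^2\ge\zeta^2/N_{j_0}.$$

For $j\ge j_0$, we have $\prod_{i>j}\alpha_i\ge3/4$ and $h\eta\sum_{i>j}a_iN_i\le1/2$. Induction along the trajectory defining $P_j$ then gives $\eta(t-j)/4\le-x_t\le\eta(t-j)$. Thus $|P_j|\ge\eta N_j/4$, and (9) is $\Omega(\mathcal N)$.

We may therefore assume $\mathcal N\le T^{-1/2}$. For large $T$, this implies $\sum_{i\ge j_0}a_i\le(\pi^2\mathcal N/6)^{1/2}\le1/8$.

*Step 2: earlier perturbations survive.* Let $j_*\ge0$ be the least index with $\sum_{i>j_*}a_i\le1/2$, so that $j_*<j_0$. We claim that, for $j_*\le j<j_0$,

$$\int_1^2P_j(h)^2\,dh=\Omega\Big(\frac1{D_j\mathcal N}\Big),\qquad D_0=T,\quad D_j=1\ \text{ for }j\ge1.\tag{10}$$

Fix such a $j$. For $i>j$, put $B_i=\alpha_{j+1}\cdots\alpha_i\in[1/2,1]$, $\ell_i=\eta B_i$ and $\mu_i=a_i/B_i$. On vectors indexed by $j+1,\dots,T+1$, define

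$$\mathcal D(\phi,\psi)=\sum_{i=j+1}^T\frac{(\phi_{i+1}-\phi_i)(\psi_{i+1}-\psi_i)}{\ell_i}+\mathbf 1_{j\ge1}\frac{\phi_{j+1}\psi_{j+1}}{\eta},\qquad\mathcal M(\phi,\psi)=\sum_{i=j+1}^T\mu_i\phi_i\psi_i.$$

Let $V=\{\phi:\phi_{T+1}=0\}$. By summation by parts, the trajectory $x$ defining $P_j$ satisfies $\mathcal D(\phi,x)=h\mathcal M(\phi,x)$ for all $\phi\in V$.

Choose a $\mathcal D$-orthonormal basis $(e_r)$ of $V$ that diagonalizes $\mathcal M$, with diagonal entries $\nu_r\ge0$. Let $\psi_i=(i-j_0)_+/N_{j_0}$, so that $\psi_{j+1}=0$ and $\psi_{T+1}=1$. Expanding $x-P_j\psi\in V$ in this basis gives, for all but finitely many $h$,

$$\frac{x_{j+1}}{P_j(h)}=-\sum_r\frac{(e_r)_{j+1}\,\big[\mathcal D(e_r,\psi)-h\mathcal M(e_r,\psi)\big]}{1-h\nu_r}.\tag{11}$$

Every linear functional $\Lambda$ on $V$ satisfies $\sum_r\Lambda(e_r)^2=\sup_{\phi\ne0}\Lambda(\phi)^2/\mathcal D(\phi,\phi)$. Cauchy–Schwarz therefore gives

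$$\sum_r(e_r)_{j+1}^2\le\eta D_j,\qquad\sum_r\mathcal D(e_r,\psi)^2\le\mathcal D(\psi,\psi)\le\frac2{\eta N_{j_0}}=O(\mathcal N).$$

Writing $\phi_i=-\sum_{k\ge i}(\phi_{k+1}-\phi_k)$ and applying the dual Hardy inequality in the variable $N_k$ also gives

$$\sum_r\mathcal M(e_r,\psi)^2\le\eta\sum_{k=j_0}^T\Big(\sum_{i=j_0}^k2a_i\Big)^2\le16\eta\mathcal N.$$

Thus (11) has the form $\sum_r(c_r+hc_r')/(1-h\nu_r)$, with $\sum_r(|c_r|+|c_r'|)=O(\sqrt{D_j\mathcal N})$.

Terms with $\nu_r\le1/4$ have denominator at least $1/2$. For the others, write $1/(1-h\nu_r)=\nu_r^{-1}/(\nu_r^{-1}-h)$, where $\nu_r^{-1}<4$. Apply Boole's identity separately to the positive and negative parts of $(c_r)$ and $(c_r')$. It follows that (11) is $O(\sqrt{D_j\mathcal N})$ on at least half of $[1,2]$. Since $|x_{j+1}|$ equals $1$ or $\eta$, this proves (10).

*Step 3: conclusion.* If $j_*=0$, apply (10) to the first term of (9). If $j_*\ge1$, then $\sum_{j_*\le j<j_0}a_j\ge3/8$, so the corresponding $a_j^2$ sum to $\Omega(1/T)$, and we apply (10) to these terms. In both cases, the integral of (9) is $\Omega(1/(T\mathcal N))=\Omega(T^{-1/2})$. ∎

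## 6 Discussions

The table gives the dimension-free number of steps needed to reach last-iterate error $\delta$, as $\delta\to0$. The middle column is classical.

| Problem class | Tuned learning-rate schedule | Decay rates only |
|---|---|---|
| Convex, bounded stochastic subgradients | $\Theta(\delta^{-2})$ | $\Theta(\delta^{-3})$ |
| Noisy strongly convex quadratics | $\Theta(\delta^{-1})$ | $\Theta(\delta^{-2})$ |

In both classes, fixing the learning rate costs a factor of order $1/\delta$.

The dimension-free upper bounds use $\beta_t=1$, so they make no use of coordinatewise adaptation. The lower bounds show that no other second-moment schedule improves their order. In a given dimension, the second moment can help. Under the assumptions of Theorem 4.3(b), it gains a factor $K^{1/3}$ until the rate reaches $T^{-1/2}$. This happens when $\varepsilon$ is of order $G/\sqrt{dT}$ or smaller.

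We do not determine the optimal rate in bounded dimension, for general smooth convex objectives, or for general oracles with $\varepsilon=0$. The lower bounds do not cover averaged outputs or decay rates that depend on the observed gradients.

## 7 Conclusions

With a known horizon and no bias correction, scheduled decay rates make Adam converge on stochastic convex problems at any fixed learning rate and any fixed $\varepsilon>0$. The best dimension-free last-iterate rate is $T^{-1/3}$ for bounded stochastic subgradients, and $T^{-1/2}$ for noisy strongly convex quadratics. On the first class, two features of AdamE are necessary for convergence: a time-varying first decay rate and the absence of bias correction. Its particular schedule still leaves an error floor, as does every schedule that ignores the horizon.

## References

- *Adaptive Exponential Decay Rates for Adam.* Manuscript introducing AdamE.
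- M. Aizenman and S. Molchanov (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.*
- A. Cutkosky (2019). Anytime online-to-batch, optimism and acceleration. *ICML*.
- S. Dereich, R. Graeber and A. Jentzen (2024). Non-convergence of Adam and other adaptive stochastic gradient descent optimization methods for non-vanishing learning rates. arXiv:2407.08100.
- J. Graldi, A. Orvieto and A. Koloskova (2026). How multi-timescale memory cools optimization: theory and evidence from AdEMAMix. arXiv:2611.29588.
- G. H. Hardy, J. E. Littlewood and G. Pólya (1934). *Inequalities.*
- P. Jain, D. Nagaraj and P. Netrapalli (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.
- D. Kingma and J. Ba (2014). Adam: a method for stochastic optimization. arXiv:1412.6980.
- X. Li, M. Liu and F. Orabona (2022). On the last iterate convergence of momentum methods. arXiv:2102.07002.
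- L. H. Loomis (1946). A note on the Hilbert transform. *Bull. Amer. Math. Soc.*
- J. Ma and J. Zhang (2026). A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
- C. S. Morawetz (1968). Time decay for the nonlinear Klein–Gordon equation. *Proc. Roy. Soc. A*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.*
- Yu. Nesterov and V. Shikhman (2015). Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.*
- S. Reddi, S. Kale and S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- O. Sebbouh, R. Gower and A. Defazio (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. arXiv:2006.07867.
- S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.*
- R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li (2023). The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.
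- Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun (2026). Adam converges without any modification on update rules. arXiv:2603.02092.
- F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu (2019). A sufficient condition for convergences of Adam and RMSProp. arXiv:1811.09358.
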